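# Filtering of periodic stimuli by kicked feedforward chains of slow-fast FitzHugh-Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambrosio and Mintchev observed numerically that a kicked feedforward chain of excitable FitzHugh-Nagumo cells simplifies the rhythms that pass through it. This article proves a filtering theorem for their model. We keep their parameter values, except that the time-scale ratio $\varepsilon$ is taken sufficiently small, depending on the stimulus. The chain is infinite and starts at rest. The theorem covers evenly spaced kicks with almost every period above $0.391\ldots$, and almost every periodic pattern of kicks whose gaps exceed $1$. For these stimuli, spikes are lost only in finitely many cells, whose number does not depend on $\varepsilon$. The remaining cells transmit every spike. Their steady states converge exponentially, over a distance of order $1/\varepsilon$, to a traveling wave of evenly spaced spikes. For evenly spaced kicks with period below $0.391\ldots$, only one pulse propagates.

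## 1 Introduction

An excitable medium can alter a train of impulses in two ways. It can lose impulses that arrive too early, and it can shift the others, since a poorly recovered cell responds late. Both effects occur in the chain $\{S_j\}_{j\ge1}$ introduced by Ambrosio and Mintchev [1]. Between kicks, each cell obeys

$$\varepsilon\dot u=f(u)-v,\qquad \dot v=u-c, \tag{FFC}$$

and a kick replaces $v$ by $v-A$. The cell $S_1$ is kicked at prescribed times, which form the *stimulus*. The cell $S_{j+1}$ is kicked whenever $u_j$ crosses $K$ upward, an event we call a *spike* of $S_j$. As in [1], we take

$$f(u)=3u-u^3,\qquad c=-1.2,\qquad A=1,\qquad K=0 .$$

All cells start at the rest state $(c,v_*)$, where $v_*=f(c)=-1.872$.

The analysis in [1] gives a locally stable traveling wave for slow forcing, and a period-doubled response on an interval of shorter periods. Simulations of the first few cells, at $\varepsilon=0.1$, suggest that more complicated responses are simplified downstream. This leaves open whether the loss of spikes ever stops, and which rhythm is finally selected.

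Wave generation has been proved for feedforward chains of phase oscillators [2,3]. For excitable fibers, the evening out of spike intervals is a classical prediction of kinematic approximations [4,5], and the stability of periodic trains in a kinematic model is analyzed in [6]. Both loss and evening out were recently observed numerically in an excitable mechanical lattice [7].

There is also a known obstacle. When the duration of a pulse depends on the preceding recovery time [8], a train accepted near the pacing site can be blocked far from it [9]. This dependence is present in (FFC), and it deprives the spike times of a comparison principle.

We answer both questions for (FFC) itself, at fixed small $\varepsilon>0$, for the stimuli described in the abstract. The estimates hold for all cells and all times.

Two borrowed methods enter the proof. Proposition 7 adapts the counting of itineraries without singular connections, used for piecewise contractions in [10,11]. Sections 4 and 5 adapt relative entropy [12], comparison with a rarefaction wave [13], and Oleinik's one-sided bound [14].

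### 1.1 Further notation, definitions, and basic properties of the singular limit

A *train* is an increasing sequence of times, and its *gaps* are the differences of consecutive terms. A train is (eventually) periodic if its gaps are. A *uniform traveling wave* (TW) of period $T$ is a solution $(u_j,v_j)(t)=\varphi(t-j\beta)$, where $\varphi$ is $T$-periodic with one kick and one spike per period.

Let $u_L(v)\le-1$ and $u_R(v)\ge1$ parametrize the attracting branches $L$ and $R$ of $v=f(u)$. Put $g_L=u_L-c$ and $g_R=u_R-c$. The *singular cell* moves by $\dot v=g(v)$ on its current branch, and jumps from $R$ to $L$ at the fold $v=2$.

A kick lowers $v$ by $1$. If the cell is on $L$ with $v<-1$, the kick also sends it to $R$, and we say that the kick *fires*. All other kicks leave the branch unchanged and are *lost*. In the *singular chain*, each cell receives exactly the kicks that fired its predecessor.

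Glue the two branches at $v=2$. The state space becomes an arc, which two *critical states* cut into three pieces. These states are the fold and the point $v=-1$ of $L$. The *itinerary* of a trajectory lists the pieces occupied just before the kicks.

On each piece, the step from one kick to the next contracts $|dv|$. Indeed, kicks preserve $|dv|$, the flow contracts it because $g'=1/f'(u)<0$, and the jump multiplies it by $0.8/2.2$. Under an eventually periodic input the states are bounded, because $g_R(v)\to\infty$ as $v\to-\infty$. The contraction is then uniform.

The time needed to reach the fold from a point of $R$ is $D(v)=\int_v^2dv'/g_R(v')$. Integration gives

$$\alpha_b:=D(1)=0.391\ldots,\qquad D(-2)=1.394\ldots,\qquad D(-3)\le D(-2)+\tfrac1{3.2}<1.71 .$$

The time from the fold to the point of $L$ where $g_L=-\gamma$ is

$$r(\gamma)=1.5(0.64-\gamma^2)+7.2(0.8-\gamma)+1.32\ln(0.8/\gamma).$$

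Maximizing term by term gives $\gamma\,r(\gamma)<1.85$. At $v=-1$ we have $\gamma=0.332\ldots$ and $r=5.32\ldots$. Hence two consecutive kicks can both fire only if their gap exceeds

$$T_c:=D(-2)+5.32\ldots=6.71\ldots .$$

The response of a singular cell is *regular* if its pre-kick states stay a positive distance from the critical states. A periodic stimulus is **regular** if, for some $J$, the singular cells $S_1,\dots,S_J$ have regular responses and fire infinitely often, and $S_J$ loses no kick.

### 1.2 Plan for the paper

Section 2 states the results. Section 3 treats the cells in which spikes are lost. Section 4 derives an entropy inequality for the other cells. Section 5 applies it to the steady state and then to the solution started at rest. Section 6 lists what remains open.

## 2 Main results

### 2.1 Loss of spikes

**Theorem 1.** *Let $\sigma$ be a periodic train whose smallest gap is $1$. Put $I=(\alpha_b,\infty)$ if all its gaps are equal, and $I=(1,\infty)$ otherwise. The set of $\alpha\in I$ for which the stimulus $\alpha\sigma$ is regular is open and has full Lebesgue measure in $I$.*

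For a regular stimulus, the input of the singular cell $S_J$ is eventually periodic (Lemma 5). Let $\bar T$ be its mean gap. Then $\bar T>T_c$, and $\bar T$ is a rational multiple of the period of the stimulus. Neither $J$ nor $\bar T$ involves $\varepsilon$.

### 2.2 Propagation through the infinite chain

Let $t_n^j$, $n\ge1$, be the times at which $S_j$ is kicked in (FFC). Let $z_n^j\in\mathbb R^2$ be its state just before $t_n^j$. These data determine the solution.

**Theorem 2.** *For every regular stimulus there are $\varepsilon_0,\kappa,C>0$ such that, for $0<\varepsilon<\varepsilon_0$, the chain started at rest has the following properties.*

1. *The cells $S_1,\dots,S_J$ lose the same kicks as their singular counterparts. Every $S_j$ with $j\ge J$ answers each kick with exactly one spike.*

2. *For each $j\ge J$ there are a periodic train $\hat t^j$ and a periodic sequence $\hat z^j$ such that $t_n^j-\hat t_n^j\to0$ and $z_n^j-\hat z_n^j\to0$ as $n\to\infty$.*

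3. *There are a uniform TW of period $\bar T$, with lag $\beta$ and pre-kick state $\bar z$, and a phase $t_*$, such that*
$$|\hat t_n^j-t_*-n\bar T-j\beta|+|\hat z_n^j-\bar z|\le Ce^{-\kappa\varepsilon j}\qquad(n\ge1,\ j\ge J).$$

4. *The gaps of $\hat t^j$ differ by at most $C\varepsilon j$ from the eventual gaps of the singular chain.*

Part 4 shows that the length $1/\varepsilon$ in part 3 is sharp whenever the singular gaps are unequal.

**Corollary 3.** *The conclusions of Theorem 2 hold for the forcing $t_i=\alpha i$ of [1], for almost every $\alpha>\alpha_b$. For each $p$, they also hold for almost every $p$-periodic sequence of gaps in $(1,\infty)^p$.*

This follows from Theorems 1 and 2 and Fubini's theorem. Faster uniform forcing is blocked.

**Proposition 4.** *Let $t_i=\alpha i$ with $0<\alpha<\alpha_b$. For sufficiently small $\varepsilon$, every cell of the chain started at rest spikes exactly once.*

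**Remark.** The last simulation in [1] shows a train with gaps $8.4,\,8.4,\,16.8$ that seems to propagate unchanged. As a stimulus this train is regular with $J=1$, since its gaps exceed $T_c+0.32$. For small $\varepsilon$ it therefore keeps its shape for about $1/\varepsilon$ cells, and then becomes the uniform TW of period $11.2$.

The stimulus with gaps $3,9,8$ shows both effects. The first cell reduces it to gaps $12,8$, and the rest of the chain produces the period $10$.

## 3 Loss of spikes in the first cells

### The limit case $\varepsilon=0$

**Lemma 5.** *A regular response to an eventually periodic train has an eventually periodic itinerary, and its states converge exponentially to a periodic sequence. Regularity and the itinerary persist under uniformly small changes of the gaps.*

*Proof.* Choose two kicks, at the same phase of the input, whose states are closer to each other than the response ever comes to a critical state. By contraction their futures have the same itinerary and approach each other exponentially. Contraction also shows that uniformly small changes of the gaps move all states by a uniformly small amount. ∎

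We next study how a trajectory depends on $\alpha$ when its kick times are $\alpha$ times a fixed train. Hold the initial state and the itinerary fixed, and put $w=\alpha\,\partial_\alpha v$ at fixed $t/\alpha$. At a critical state either continuation is allowed.

**Lemma 6.** *Suppose the gaps are all at least $1$, or all equal to $\alpha>\alpha_b$, and the initial state has $|v|\le2$. There are $\delta_0,\kappa>0$ such that $|w|\ge\kappa$ at every later kick whose pre-kick state is within $\delta_0$ of a critical state.*

*Proof.* Between kicks $\dot w=g'w+g$, and $w$ is continuous at kicks. The quantity $\omega=w/g$ satisfies $\dot\omega=1$ between kicks, also across the fold. A kick on $R$ multiplies $\omega$ by a number in $(0,1)$. Post-kick values of $v$ stay at least $-3$, so such a kick prolongs the stay on $R$ by an amount between $0.3$ and $0.4$.

*Step 1: duration of a spike.* We find lower and upper bounds $t_-$ and $t_+$ for the time from a firing to the next fold such that

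$$0.8(t_++0.04)+1.85\le3.2(t_--0.07). \tag{1}$$

Suppose all gaps are at least $0.84$. A stay containing $k$ further kicks has $0.84k\le1.71+0.4k$, so $k\le3$. We may take $t_-=1.39$ and $t_+=2.91$.

Suppose instead that all gaps equal $\alpha\in(\alpha_b,0.84)$. Let $t_-$ be the duration of the stay that begins at $v=-2$. It contains one further kick, so it lasts at least $1.69>2\alpha$. It therefore contains two, and $t_-\ge1.99$.

The rise from $-2$ to $-1$ takes less than $0.33$, and $g_R>2.7$ for $v\le1$. Hence a post-kick value $v\le-2$ gains at least $2.7(\alpha-0.33)$ per period. Starting from $-3$, the post-kick values exceed $-2$ within time

$$\alpha+\frac{\alpha}{2.7(\alpha-0.33)}<3.3 .$$

By monotonicity we may take $t_+=t_-+3.3$, and (1) holds again.

*Step 2: an invariant bound.* We claim that at every firing

$$-3.2(t_--0.07)\le w\le0.128. \tag{2}$$

Assume this at one firing. Just afterward $g\ge3.2$, so $-t_-+0.07\le\omega\le0.04$. Thus the value $\omega_f$ of $\omega$ at the next fold lies in $(0,t_++0.04]$.

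Measure time from this fold, and let $V(t)$ be the unkicked trajectory on $L$. Until the next firing $v\le V$, so $g_L(v)\ge g_L(V)$ and $g_L'(v)\le g_L'(V)$. Comparison of the equations for $w$ along $v$ and along $V$ gives

$$w\ge g_L(V(t))(\omega_f+t)\ge-0.8\,\omega_f-1.85 .$$

Also $w\le\int\max(g_L,0)\,dt\le v_*+2=0.128$, because $g_L>0$ can occur only in the last gap before firing. By (1), these bounds give (2) at the next firing. The same estimates start the induction from the initial value $w=0$.

*Step 3: critical kicks.* Consider a kick near the fold. If $\omega\ge0$ just after the preceding kick, then $\omega$ is now at least the last gap. Otherwise $\omega$ was negative at every kick since the firing, and these kicks only increased it. In that case $\omega\ge0.07-O(\delta_0)$.

Now consider a kick near $v=-1$ on $L$. The whole stay on $L$ has had $g_L<0$ and $\omega\ge0$. So $\omega$ is at least the smaller of the last gap and $5$.

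In both cases $|g|>0.3$, and the lemma follows. ∎

The lemma implies that a word of the itinerary nearly determines $\alpha$. Let $\theta<1$ exceed the contraction constants of the steps involved, and restrict $\alpha$ to a sufficiently small interval. Suppose two trajectories, with parameters $\alpha$ and $\alpha'$, follow the same word of $m$ steps from the same phase of the input. If both end within $\delta\le\delta_0$ of the same critical state, then

$$|\alpha-\alpha'|\le C(\delta+\theta^m). \tag{3}$$

The term $\theta^m$ is absent if their initial states agree.

To see this, extend $g_L$ and $g_R$ continuously past their folds. Each step then extends to a $C^1$ contraction on a neighborhood of its closed domain. Compose the steps of the word, starting from the first trajectory's initial state, with a variable parameter.

By contraction, these orbits stay close to the first trajectory, uniformly in $m$. By contraction and uniform continuity, so do their derivatives in the parameter. Lemma 6 therefore bounds the derivative of the endpoint away from zero on the whole interval. Changing the initial state moves the endpoint by $O(\theta^m)$, which proves (3).

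**Proposition 7.** *Let the input be $\alpha$ times a fixed eventually periodic train, with $\alpha$ in an open interval on which Lemma 6 applies. Then the cell fires infinitely often, and its response from rest is regular for almost every $\alpha$.*

*Proof.* A stay on $R$ lasts at most $t_+$, and a stay on $L$ contains boundedly many kicks. So the cell fires infinitely often.

By (3), only countably many $\alpha$ make the response from rest critical at some kick. Likewise, only countably many admit a *connection*, meaning a trajectory that is critical at two different kicks. Fix $\alpha_0$ without connections, and an integer $k$. By compactness there are $\delta>0$ and an interval $I_0$ around $\alpha_0$ on which no trajectory comes within $\delta$ of the critical states twice in $k$ steps.

We count the words of length $m$ that occur for $\alpha\in I_0$. Shrink $I_0$ if necessary. Then all trajectories that share a phase and a sufficiently long word are within $\delta$ of each other at the next kick. If the word has two continuations, all these trajectories are within $\delta$ of a critical state there. So, beyond a fixed length, branchings in the tree of words are at least $k$ steps apart. There are at most $C3^{m/k}$ words of length $m$.

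Suppose the response at $\alpha$ accumulates on a critical state. For every large $m$ it contains a word of length $m$ that ends within $\theta^m$ of that state. By (3), such $\alpha\in I_0$ form a set of measure at most $C3^{m/k}\theta^m$. This tends to zero if $k$ was chosen large. Countably many intervals $I_0$ cover the parameters without connections. ∎

It remains to show that the losses stop. This is not automatic. A kick lost on $L$ speeds up recovery, and the next cell does not receive this help.

The output gaps of $S_1$ exceed $1.39$. Any output gap either exceeds $T_c$ or is a sum of at least two input gaps. Consequently all gaps of the output $\mathcal B$ of $S_4$ exceed $T_c$. By Lemma 5 and Proposition 7, almost every $\alpha$ lies in an open interval on which $S_1,\dots,S_4$ are regular and $\mathcal B/\alpha$ is a fixed eventually periodic train.

**Proposition 8.** *For almost every $\alpha$ in such an interval, all singular cells have regular responses, and only finitely many of them lose a kick.*

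*Proof. Step 1: a common margin.* Let a cell start at rest and receive any subset of $\mathcal B$. Observe it just before every time of $\mathcal B$.

A spike lasts at most $D(-2)+1/3.2$. On $L$ we have $|g_L|\le0.4$ and $|f'|\le4.68$ for $v\le-0.704$. So every observed state is on $L$ and satisfies

$$v<-1+0.4/3.2=-0.875<v_*+1. \tag{4}$$

There are three kinds of steps between observations: no kick, a lost kick, and a firing. The first two contract by at most $e^{-T_c/4.68}<1/4$, and the third by at most $0.4/3.2$.

There are at most $C3^m$ words of length $m$, and (3) holds with $\theta=0.3$. As $3^m\theta^m\to0$, the last argument of Proposition 7 applies to all subsets at once. For almost every $\alpha$ there is thus $\delta>0$ such that $|v+1|\ge\delta$ at every kick of every subset. In particular, all $S_j$ with $j\ge5$ are regular.

*Step 2: ordering of losses.* For $x\in\mathcal B$, let $\nu(x)\in\{5,6,\dots,\infty\}$ be the index of the cell that loses $x$. Then $S_j$ receives $x$ exactly when $\nu(x)\ge j$. Let $v_j(x)$ be the state of $S_j$ just before time $x$.

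Suppose that $S_k$, with $k>5$, loses a kick, and let $x$ be the first one it loses. For $5\le b<k$, consider

$$\{y\in\mathcal B:\ y<x,\ b\le\nu(y)<k\}.$$

This set is nonempty, since otherwise $S_b$ and $S_k$ would have the same input up to $x$, and $S_b$ would lose $x$. Let $y_b$ be its last element. We claim that $\nu(y_b)=b$.

Suppose $i=\nu(y_b)>b$. The cells $S_{i-1}$, $S_i$ and $S_k$ receive the same kicks in $(y_b,x]$, and all of these before $x$ fire. Let $y'$ be the first of these kicks. At time $y_b$:

- $S_i$ is kicked below $v_*$, by (4).
- $S_k$ is not kicked, and it has $v\ge v_*$ because it has lost nothing yet.
- $S_{i-1}$ fires, and later re-enters $L$ at $v=2$, above $S_k$.

Hence $v_i(y')<v_k(y')<v_{i-1}(y')$. From $y'$ to $x$ the three cells undergo the same monotone maps. So $v_k(x)$ lies between $v_i(x)$ and $v_{i-1}(x)$. Both of these are below $-1$, so $x$ fires $S_k$. This contradiction proves the claim.

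It follows that $y_{k-1}<y_{k-2}<\dots<y_5<x$. After $y_{k-1}$, the cells $S_{k-1}$ and $S_k$ therefore make at least $k-6$ identical steps before reaching $x$. There they lie on opposite sides of $-1$. Thus $2\delta\le2\cdot4^{6-k}$, which bounds $k$. ∎

*Proof of Theorem 1.* Proposition 8 gives full measure, and Lemma 5 gives openness. ∎

### The case $\varepsilon>0$ (small)

We use two standard results of singular perturbation theory.

**(a)** Near a compact part of an attracting branch that avoids the folds, there are coordinates $(\zeta,\xi)$ in which

$$\varepsilon\dot\zeta=-\mu(\zeta,\xi,\varepsilon)\,\zeta,\qquad\dot\xi=g^\varepsilon(\xi),\qquad\mu>0 .$$

They have any prescribed finite smoothness, jointly with $\varepsilon\ge0$, and $\xi-v$ is constant at $\varepsilon=0$ [15,16].

**(b)** The continuation $\Gamma_\varepsilon$ of the right slow manifold passes the fold and reaches the left branch at $v=2+o(1)$. Its passage times converge to those of the singular cell [17,18].

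On $L$ we put the origin at the rest state, so that $\xi=v-v_*$ at $\varepsilon=0$. Let $\Sigma$ be the section $\xi=2$ near $L$.

**Lemma 9.** *Near a singular step that starts and ends at noncritical states, the map (pre-kick state, gap) $\mapsto$ (next pre-kick state) converges in $C^1$ to the singular step as $\varepsilon\to0$. The limit depends on the state only through $v$. The orbit contains one spike if the singular kick fires, and none otherwise.*

*For a firing state $z$, let $\varepsilon\mathcal L(z)$ be the delay of the spike. Let $M(z)$ be the time at which the orbit then reaches $\Sigma$, and let $Z(z,\xi')$ be the value of $\zeta$ when it later reaches the level $\xi'\in(0,1]$. Locally in $z$, and uniformly in $\xi'$, we have the $C^2$ limits*

$$\mathcal L\to\mathcal L_0=\int_u^0\frac{ds}{f(s)-v+1},\qquad M\to D(v-1)+\mathrm{const},\qquad Z=O(e^{-\kappa/\varepsilon}).$$

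*Proof.* After a kick, the orbit enters a neighborhood as in (a) within a bounded interval of the fast time $t/\varepsilon$. This stage is a regular perturbation problem. It contains the spike, if there is one, and gives the limit of $\mathcal L$.

In (a), after a time $t$ bounded away from zero, $\zeta$ and its derivatives are $O(e^{-\kappa t/\varepsilon})$. This settles the steps without a jump.

Suppose there is a jump, and fix a small $h>0$. On reaching $v=2-h$ on $R$, the orbit equals $\Gamma_\varepsilon(t+\tau_\varepsilon(z))$ up to an error $O(e^{-\kappa/\varepsilon})$ in $C^2$. By (a), the shift $\tau_\varepsilon$ converges in $C^2$. The constant $\kappa$ is independent of $h$, since this much contraction has already occurred by $v=3/2$.

By (b), the passage to the left neighborhood takes time $O(h)$. By Gronwall's inequality the $C^2$ error grows during it by at most $e^{Ch/\varepsilon}$. For small $h$ it remains exponentially small, and (a) applies again.

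Finally, the time from $\Sigma$ to the level $\xi'$ is at least $\kappa(1+|\ln\xi'|)$. Its first two derivatives are $O(\xi'^{-2})$. Hence the bound on $Z$ is uniform as $\xi'\to0$. ∎

**Proposition 10.** *For a regular stimulus and small $\varepsilon$, the cells $S_1,\dots,S_J$ follow the singular itineraries, and their states are uniformly within $o(1)$ of the singular ones. Their kick times and states are within $C\theta^n$ of a periodic train and a periodic sequence, with $C$ and $\theta<1$ independent of $\varepsilon$.*

*Proof.* Lemma 9 applies uniformly along a regular response. For small $\varepsilon$, the steps contract the norm $|\Delta v|+h|\Delta u|$, where $h$ is small and fixed, and they are Lipschitz in the gap. So if the input has the stated properties, the states have them too. Each output time is an input time plus $\varepsilon\mathcal L(z)$, so the output has them as well. Induct on the cell. ∎

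*Proof of Proposition 4.* The first kick fires the singular $S_1$. After every kick $v\le1$, and $D(1)>\alpha$. So the cell stays on $R$, a positive distance from the fold. The preceding proof shows that $S_1$ spikes once for small $\varepsilon$. Each later cell receives one kick, spikes once and returns to rest. ∎

## 4 An entropy inequality for transmission without loss

Put $\ell=\mathcal L-\mathcal L(0,0)$. From now on $\mathcal L_0(v)$ denotes the value of $\mathcal L_0$ at the point $(u_L(v),v)$. It increases to infinity as $v\uparrow-1$. For $\Lambda\ge1$ define

$$\Omega_\Lambda=\{|\zeta|\le\varepsilon,\ 0\le\xi\le\xi_\Lambda\},\qquad\text{where }\ \mathcal L_0(v_*+\xi_\Lambda)-\mathcal L_0(v_*)=\Lambda .$$

We work in $\Omega_{\Lambda+2}$, with $\varepsilon$ small depending on $\Lambda$. **The constants $C$ and $\kappa$ are independent of both $\varepsilon$ and $\Lambda$.** The symbol $\eta$ denotes any bound that tends to zero with $\varepsilon$ for fixed $\Lambda$.

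### 4.1 A conservation law for the intervals

The equation $\bar\zeta=Z(\bar\zeta,\xi,\xi)$ has a solution $\bar\zeta(\xi)$ that is exponentially small in $C^2$, with $\bar\zeta(0)=0$. Replace $\zeta$ by $\zeta-\bar\zeta(\xi)$. Lemma 9 remains valid, and now $Z(0,\xi,\xi)=0$.

Let $\mathcal R(\xi)$ be the time from $\Sigma$ to the level $\xi$. If a cell has gaps $T_n$ and pre-kick states $z_n=(\zeta_n,\xi_n)$, then

$$T_n=M(z_n)+\mathcal R(\xi_{n+1}),\qquad\zeta_{n+1}=Z(z_n,\xi_{n+1}). \tag{5}$$

Here $\mathcal R'\le-1/0.34$, $-0.32\le M_\xi<0$ and $|M_\zeta|\le\eta$. In the norm $|\zeta|+|\xi|$, the difference of two solutions of (5) therefore satisfies

$$|\Delta z_{n+1}|\le|\Delta T_n|+\tfrac14|\Delta z_n|. \tag{6}$$

A superscript $+$ will refer to the next cell. Its gaps are

$$T_n^+=T_n+\varepsilon\big(\ell(z_{n+1})-\ell(z_n)\big). \tag{7}$$

We treat two settings together. In the *rest setting*, $n\ge1$ and $z_1=z_1^+=0$. In the *periodic setting*, $n\in\mathbb Z$ and all sequences have period $p$.

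Suppose all $z_n$ lie in $\Omega_\Lambda$. By (6) and (7), the next cell has a response with $|z_n^+-z_n|\le C\Lambda\varepsilon$, which lies in $\Omega_{\Lambda+1}$. In the rest setting this follows by induction on $n$. In the periodic setting it follows from the contraction principle.

Let $q_n=\mathcal R(\xi_n)+M(z_n)$ be the interval between consecutive visits to $\Sigma$. In the rest setting it is defined for $n\ge2$. Define a decreasing function $F$ by

$$F\big(\mathcal R(\xi)+M(0,\xi)\big)=\ell(0,\xi).$$

For any sequence $X$, write $X_n^*=\sum_{m\ge0}4^{-m}|X_{n-m}|$. In the rest setting, terms with index below $2$ are omitted.

**Lemma 11.** *If all $z_n$ lie in $\Omega_\Lambda$, then*

$$q_n^+=q_n+\varepsilon P_n,\qquad P_n=y_n-y_{n-1},\qquad y_n=F(q_n)+d_nP_n+e_n, \tag{8}$$

*where $0\le d_n\le1/9$ and $|e_n|\le\eta P_n^*$. In the rest setting $y_1=0$.*

*Proof.* Let $\Delta$ denote the change from this cell to the next. Define $y_n$ so that the $n$-th visit to $\Sigma$ is delayed by $\varepsilon(y_n+\mathcal L(0,0))$. This gives the first two identities, together with

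$$y_n=\ell(z_n)+\varepsilon^{-1}\Delta M(z_n),\qquad y_{n-1}=\ell(z_n)-\varepsilon^{-1}\Delta\mathcal R(\xi_n). \tag{9}$$

We have $\varepsilon P_n=\Delta\mathcal R(\xi_n)+\Delta M(z_n)$. The mean value theorem and the bounds after (5) give

$$\Delta M(z_n)=d_n\varepsilon P_n+O(|\Delta\zeta_n|),\qquad|\Delta\xi_n|\le C(\varepsilon|P_n|+|\Delta\zeta_n|),$$

with $0\le d_n\le0.32/(0.32+1/0.34)<1/9$.

By (5), $|\Delta\zeta_n|\le\eta(|\Delta\zeta_{n-1}|+|\Delta\xi_{n-1}|+|\Delta\xi_n|)$. Iteration yields $|\Delta\zeta_n|\le\eta\varepsilon P_n^*$. Then (9) gives $|\ell(z_n)-\ell(z_{n-1})|\le CP_n^*$.

Since $Z(0,\xi,\xi)=0$, we also have $|\zeta_n|\le\eta(|\zeta_{n-1}|+|\xi_n-\xi_{n-1}|)$. As $\ell_\xi\ge\kappa$, this gives $|\zeta_n|\le\eta(|\zeta_{n-1}|+P_n^*)$, and so $|\zeta_n|\le\eta P_n^*$. Hence $|\ell(z_n)-F(q_n)|\le\eta P_n^*$. Substitute these estimates in the first identity of (9). ∎

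Define the function $a$ by $a(F(q))=-F'(q)$.

**Lemma 12.** *We have $a(0)=0$, $a'(\lambda)\ge\kappa$ and $a(\lambda)\le C(1+\lambda)^3$. On any fixed bounded range of $\lambda$, the derivative $a'$ is bounded uniformly in $\varepsilon$.*

*Proof.* As a function of $\xi$,

$$a=\frac{\ell_\xi\,|g^\varepsilon|}{1-|g^\varepsilon|M_\xi}.$$

By Lemma 9 this converges in $C^1$, up to and including $\xi=0$. It suffices to examine the limit.

For $v_*\le v<-1$ put

$$\gamma=-g_L(v)\in[0,\tfrac13),\qquad G=g_R(v-1)\ge3.2,\qquad k=|f'(u_L)|=3\gamma^2+7.2\gamma+1.32<4.1 .$$

With primes denoting $v$-derivatives, $\gamma'=1/k$ and $-1/9\le G'<0$. Moreover,

$$\mathcal L_0'=\frac1k+\mathcal I,\qquad \mathcal I=\int_{u_L}^0\frac{ds}{(f(s)-v+1)^2},\qquad a=h\,\mathcal L_0',\qquad h=\frac{\gamma G}{\gamma+G}.$$

The function $\mathcal I$ is increasing, and

$$h'=\frac{G^2\gamma'+\gamma^2G'}{(\gamma+G)^2}\ge\frac{0.81}{k}.$$

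Using $h\le\gamma$, we obtain

$$k^3(h/k)'\ge0.81k-\gamma(6\gamma+7.2)\ge1.069-1.368\gamma-3.57\gamma^2>0.2 .$$

Thus $da/dv\ge(h/k)'+h'\mathcal I\ge\kappa\mathcal L_0'$, which is the lower bound on $da/d\lambda$.

As $v\uparrow-1$, we have $\mathcal L_0\asymp|v+1|^{-1/2}$ and $\mathcal I\asymp|v+1|^{-3/2}$. This gives the upper bound on $a$. ∎

### 4.2 The entropy

Put $\bar\ell=F(\bar T)$ and $\psi(x)=x^6$. For a reference interval $\bar q$ with $s=F(\bar q)\in(0,\bar\ell]$, define

$$H(q,\bar q)=\int_q^{\bar q}\psi'(F(x)-s)\,dx=\int_s^{F(q)}\frac{\psi'(\lambda-s)}{a(\lambda)}\,d\lambda\ \ge0 .$$

By Lemma 12,

$$H(q,\bar q)\ge\kappa F(q)^3-C. \tag{10}$$

A bound on $H$ therefore keeps a cell away from the firing threshold.

In the periodic setting we use the constant reference $s_n=\bar\ell$. In the rest setting we allow any reference $0=s_1<s_2\le s_3\le\dots\le\bar\ell$. In both settings put

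$$\pi_n=s_n-s_{n-1},\qquad\bar q_n=F^{-1}(s_n),\qquad\bar q_n^+=\bar q_n+\varepsilon\pi_n. \tag{11}$$

**Proposition 13.** *There is $\pi_0>0$, independent of $\Lambda$, such that if all $z_n\in\Omega_\Lambda$ and all $\pi_n\le\pi_0$, then*

$$\sum\big[H(q_n^+,\bar q_n^+)-H(q_n,\bar q_n)\big]\le-\kappa\varepsilon\sum(P_n-\pi_n)^6+C\varepsilon\sum\pi_n^4 .$$

*The sums run over one period in the periodic setting. In the rest setting they run over $2\le n\le N$, for any $N$.*

*Proof.* Put

$$Y_n=y_n-s_n,\qquad U_n=Y_n-Y_{n-1}=P_n-\pi_n,\qquad W_n=(Y_n^4+U_n^4)U_n^2,$$

and let $\chi(x)=\min(x^6,|x|^5)$.

*Step 1: differentiation.* For $0\le\tau\le\varepsilon$, evaluate $H$ at $q=q_n+\tau P_n$ and $\bar q=\bar q_n+\tau\pi_n$. Write $s=F(\bar q)$ and $\phi=F(q)-s$. Then $H_q=-\psi'(\phi)$, and

$$H_q+H_{\bar q}=-\int_s^{s+\phi}\psi''(\lambda-s)\Big(1-\frac{a(s)}{a(\lambda)}\Big)d\lambda .$$

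By Lemma 12 and $a(s)\le C$, the last factor has the sign of $\lambda-s$ and modulus at least $\kappa\min(|\lambda-s|,1)$. Therefore

$$\frac{dH}{d\tau}\le-\psi'(\phi)U_n-\kappa\pi_n\chi(\phi). \tag{12}$$

*Step 2: dissipation.* Let $X=Y_n-d_nU_n$ and $h=-(1-d_n)U_n$. Then $Y_{n-1}=X+h$ and $|d_nU_n|\le|h|/8$. Define $B(X,h)=\psi(X+h)-\psi(X)-\psi'(X)h$. Expansion gives

$$B(X,h)=h^2\big[(X+h)^2(2X+h)^2+2X^2(2X+h)^2+3X^4\big].$$

The bracket is always at least $3X^4$. It is at least $9h^4/64$ when $|h|\ge4|X|$. On the other hand, Taylor's formula gives

$$B(X,d_nU_n)\le\tfrac{15}{64}\,h^2\big(|X|+|h|/8\big)^4 .$$

Treating $|h|\le4|X|$ and $|h|\ge4|X|$ separately, we find $B(X,d_nU_n)\le\frac12B(X,h)$ and $B(X,h)\ge\kappa W_n$. Hence

$$\psi(Y_n)-\psi(Y_{n-1})\le\psi'(X)U_n-\kappa W_n. \tag{13}$$

*Step 3: error terms.* By (8), uniformly in $\tau$,

$$|X-\phi|\le\rho_n:=\pi_n+\eta(U_n^*+\pi_n^*).$$

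For any fixed $\delta>0$, Young's inequality gives

$$|\psi'(X)-\psi'(\phi)|\,|U_n|\le\delta W_n+C_\delta(Y_n^4\rho_n^2+\rho_n^6).$$

Also $\chi(Y_n)\le C(\chi(\phi)+U_n^6+\rho_n^6)$. For small $\pi_0$, (12) and (13) now yield

$$\frac{dH}{d\tau}\le\psi(Y_{n-1})-\psi(Y_n)-\kappa W_n-\kappa\pi_n\chi(Y_n)+C(Y_n^4\rho_n^2+\rho_n^6). \tag{14}$$

To sum the last term, apply Jensen's inequality to $U^*$ and $\pi^*$, and use

$$Y_n^4\le(m+1)^3\Big(Y_{n-m}^4+\sum_{0\le i<m}U_{n-i}^4\Big).$$

The weights $4^{-m}$ absorb the powers of $m$, so

$$\sum(Y_n^4\rho_n^2+\rho_n^6)\le\eta\sum W_n+C\sum(Y_n^4\pi_n^2+\pi_n^6).$$

Finally, $Y^4\pi^2\le\delta\pi\chi(Y)+C_\delta\pi^4$ whenever $0\le\pi\le\delta$. This is Young's inequality for $|Y|\le1$, and it is immediate for $|Y|>1$.

Sum (14), with $\delta$ and $\pi_0$ small. The negative terms absorb all errors except $C\sum\pi_n^4$. The telescoping terms give $0$ in the periodic setting and $-\psi(Y_N)\le0$ in the rest setting. Integration in $\tau$ completes the proof. ∎

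## 5 Propagation and filtering beyond $S_J$

Fix a regular stimulus and put $x_j=\varepsilon(j-J)$. By Proposition 10, the states $z_n^J$ and their periodic limit $\hat z_n^J$ lie in a fixed set $\Omega_{\Lambda_1}$. Let $p$ be the period of $\hat z^J$. The corresponding train $\hat t^J$ has mean gap exactly $\bar T$, since the delays in the first $J$ cells are bounded.

### 5.1 The steady state

**Proposition 14.** *There is $\Lambda_2$ such that, for small $\varepsilon$, the periodic responses $\hat z^j$ exist and lie in $\Omega_{\Lambda_2}$ for all $j\ge J$. Moreover,*

$$|\hat z_n^j-\bar z|\le Ce^{-\kappa x_j},\qquad\text{where }\ \bar z=(0,\bar\xi),\quad\mathcal R(\bar\xi)+M(0,\bar\xi)=\bar T .$$

*Proof.* Put $E_j=\sum_{n=1}^pH(\hat q_n^j,\bar T)$, so that $E_J\le C$. While the states lie in $\Omega_\Lambda$, the next response exists and Proposition 13 gives

$$E_{j+1}\le E_j-\kappa\varepsilon\sum P_n^6 .$$

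Then (10) bounds $F(\hat q_n^{j+1})$ by a constant independent of $\Lambda$. For a sufficiently large fixed $\Lambda=\Lambda_2$, the induction continues forever.

By (5) and (7), the mean of $\hat q^j$ is always $\bar T$. So the $\hat q_n^j$ stay in a fixed compact set, on which $H(q,\bar T)\asymp(q-\bar T)^6$. Since $d_n\le1/9$, (8) gives

$$\max_n|P_n|\asymp\max_n|F(\hat q_n^j)-F(\hat q_{n-1}^j)|\asymp\max_n|\hat q_n^j-\bar T| .$$

Hence $E_{j+1}\le(1-\kappa\varepsilon)E_j$. The proof of Lemma 11 gave $|\zeta_n|\le\eta P_n^*$, so the convergence of $\hat q^j$ implies that of $\hat z^j$. ∎

### 5.2 The solution started at rest

Proposition 14 does not show that distant cells reach this steady state. The first spike travels through resting cells and pulls away from its followers, so the transient lengthens with $j$. A single loss during the transient might put a cell on another attractor.

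We rule this out with a reference that spreads in the same way. Set $s_n^J=\min(\bar\ell,(n-1)\pi_0)$, and evolve it from cell to cell by (11), keeping $s_1^j=0$. Take the constant $\theta$ of Proposition 10 in $(1/2,1)$.

**Lemma 15.** *For all $j\ge J$,*

$$0\le\pi_n^j\le\min\Big(\pi_0,\frac C{1+x_j}\Big),\qquad0\le\bar\ell-s_n^j\le C\theta^ne^{Cx_j}.$$

*Consequently $\varepsilon\sum_j\sum_n(\pi_n^j)^4\le C$.*

*Proof.* Put $Q(s,\pi)=s-F(F^{-1}(s)+\varepsilon\pi)$, with $Q(0,\pi)=0$. This is the decrease of a solution of $\dot\lambda=-a(\lambda)$ during time $\varepsilon\pi$. By Lemma 12,

$$0\le Q_\pi\le C\varepsilon,\qquad Q_s\ge\kappa\varepsilon\pi .$$

The new increments are $\pi_n^+=\pi_n-Q(s_n,\pi_n)+Q(s_{n-1},\pi_{n-1})$, and they are nonnegative. If all $\pi_n\le m$, then

$$\pi_n^+\le\pi_n-\kappa\varepsilon\pi_n^2+C\varepsilon(m-\pi_n)\le m-\kappa\varepsilon m^2 .$$

Iteration gives the first bound. The second follows from

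$$\bar\ell-s_n^+\le\bar\ell-s_n+C\varepsilon(\bar\ell-s_{n-1}).$$

Finally, $\sum_n\pi_n^j\le\bar\ell$, so $\sum_n(\pi_n^j)^4\le C(1+x_j)^{-3}$. ∎

**Proposition 16.** *There is $\Lambda$ such that, for small $\varepsilon$ and all $n\ge1$ and $j\ge J$, we have $z_n^j\in\Omega_\Lambda$ and*

$$|z_n^j-\hat z_n^j|\le C\theta^ne^{C\Lambda x_j}. \tag{15}$$

*Proof.* Let $\Lambda>\max(\Lambda_1,\Lambda_2)+1$, to be fixed below. Suppose all states of $S_J,\dots,S_k$ lie in $\Omega_\Lambda$. Then those of $S_{k+1}$ lie in $\Omega_{\Lambda+1}$. We show that they lie in $\Omega_\Lambda$. Throughout, $J\le j\le k+1$.

*Step 1: late spikes.* Put $m_j=1+\sup_n\theta^{-n}|T_n^j-\hat T_n^j|$. Proposition 10 gives $m_J\le C$, and (6) gives $|z_n^j-\hat z_n^j|\le Cm_j\theta^n$.

For $z\in\Omega_{\Lambda+1}$ and $\hat z\in\Omega_{\Lambda_2}$ we have

$$|\ell(z)-\ell(\hat z)|\le C\Lambda|z-\hat z| .$$

Indeed, $\ell$ has a fixed Lipschitz constant on $\Omega_{\Lambda_2+1}$. Outside that set, $|z-\hat z|\ge\kappa$ and $|\ell|\le C\Lambda$. By (7), $m_{j+1}\le(1+C\Lambda\varepsilon)m_j$, which proves (15) for these $j$.

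Let $N_j=\lceil C_1\Lambda(1+x_j)\rceil$, where $C_1$ is large and independent of $\Lambda$. For $n\ge N_j-1$, combine (15), Proposition 14 and Lemma 15. They show that $z_n^j\in\Omega_{\Lambda_2+1}$ and

$$H(q_n^j,\bar q_n^j)\le C\big(\theta^{n/2}+e^{-\kappa x_j}\big). \tag{16}$$

*Step 2: early spikes.* Put

$$E_j=\sum_{n=2}^{N_j}H(q_n^j,\bar q_n^j).$$

Each term of $E_J$ is bounded, so $E_J\le C\Lambda$.

From one cell to the next, $E_j$ can grow in two ways. First, the existing terms change. By Proposition 13 and Lemma 15, these changes add at most $C$ in total.

Second, new indices enter the sum. They enter at the rate $C_1\Lambda$ per unit of $x_j$, and each satisfies (16) when it enters. Their total contribution is at most $C\Lambda$.

Thus $E_{k+1}\le C\Lambda$, with $C$ independent of $k$ and $\Lambda$. By (10),

$$F(q_n^{k+1})\le C\Lambda^{1/3}\qquad(2\le n\le N_{k+1}).$$

Fix $\Lambda$ so large that $C\Lambda^{1/3}<\Lambda-1$, and then take $\varepsilon$ small. These states lie in $\Omega_\Lambda$, and so do the later ones by Step 1. This closes the induction. ∎

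*Proof of Theorem 2.* Part 1 follows from Propositions 10 and 16 and Lemma 9.

Define $\hat t_n^{j+1}=\hat t_n^j+\varepsilon\mathcal L(\hat z_n^j)$. The actual times satisfy the same recursion with $z_n^j$ in place of $\hat z_n^j$. So (15) gives part 2. Part 4 follows from (7) and the boundedness of the delays $\mathcal L$.

By (5), the state $\bar z$ is reproduced by a kick followed by the gap $\bar T$. It therefore defines a uniform TW with lag $\beta=\varepsilon\mathcal L(\bar z)$. Proposition 14 gives

$$|\hat t_n^{j+1}-\hat t_n^j-\beta|\le C\varepsilon e^{-\kappa x_j}.$$

Hence $\hat t_n^j-j\beta$ converges as $j\to\infty$, with error at most $Ce^{-\kappa x_j}$ uniformly in $n$. All gaps of the limit equal $\bar T$, which proves part 3. ∎

**Remark.** A quadratic $\psi$ would fail in two places. The entropy would stay bounded at the firing threshold, so (10) would be lost. Also, the same estimates would leave the error $\sum_n\pi_n^2\asymp1/x_j$, which is not summable along the chain.

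## 6 Conclusion / future work

For regular stimuli and small $\varepsilon$, filtering in (FFC) has two stages. Finitely many cells decide which spikes survive, and so fix the firing rate. The rest of the chain keeps every spike and erases the differences between the gaps. Far downstream, the steady state retains only a rate and a phase from the stimulus.

Several cases are not covered. The threshold $\varepsilon_0$ is not explicit, so we make no claim at $\varepsilon=0.1$. It also depends on the stimulus, so for fixed $\varepsilon$ the theorem does not describe the canard regimes near irregular stimuli. Uneven patterns with gaps shorter than $1$ fall under Theorem 2 when they are regular, but we have not shown that almost all of them are.

The Poisson forcing proposed in [1] also remains open at fixed $\varepsilon$. Such a stimulus has no positive margin from the critical states, so it would require an extension of Proposition 13 to trains containing rare canards.

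## References

1. B. Ambrosio, S. M. Mintchev, Periodically kicked feedforward chains of simple excitable FitzHugh-Nagumo neurons, *Nonlinear Dyn.* 110 (2022), 2805–2829; arXiv:2112.10503.
2. O. E. Lanford III, S. M. Mintchev, Stability of a family of travelling wave solutions in a feedforward chain of phase oscillators, *Nonlinearity* 28 (2015).
3. B. Fernandez, S. M. Mintchev, Wave generation in unidirectional chains of idealized neural oscillators, *J. Math. Neurosci.* 6 (2016).
4. R. N. Miller, J. Rinzel, The dependence of impulse propagation speed on firing frequency, dispersion, for the Hodgkin-Huxley model, *Biophys. J.* 34 (1981).
5. C. Elphick, E. Meron, J. Rinzel, E. A. Spiegel, Impulse patterning and relaxation propagation in excitable media, *J. Theor. Biol.* 146 (1990), 249–268.
6. J. W. Cain, Stability of impulsively forced excitable fibers to perturbations of the forcing period, University of Richmond, Math and Computer Science Faculty Publications, no. 63.
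7. K. Prabith, G. Theocharis, S. Barbay, S. Terrien, Excitable mechanical lattice: from single-unit bifurcations to boundary-driven pulse propagation, arXiv:2611.17535.
8. M. Courtemanche, J. P. Keener, L. Glass, A delay equation representation of pulse circulation on a ring in excitable media, *SIAM J. Appl. Math.* 56 (1996).
9. J. J. Fox, R. F. Gilmour, E. Bodenschatz, Conduction block in one-dimensional heart fibers, *Phys. Rev. Lett.* 89 (2002).
10. J. P. Gaivão, A. Nogueira, Dynamics of piecewise increasing contractions, arXiv:2007.08014.
11. J. P. Gaivão, B. Pires, Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444.
12. C. M. Dafermos, The second law of thermodynamics and stability, *Arch. Ration. Mech. Anal.* 70 (1979).
13. A. Matsumura, K. Nishihara, Asymptotics toward the rarefaction waves of the solutions of a one-dimensional model system for compressible viscous gas, *Japan J. Appl. Math.* 3 (1986).
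14. O. A. Oleinik, Discontinuous solutions of non-linear differential equations, *Uspekhi Mat. Nauk* 12 (1957).
15. N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations* 31 (1979).
16. C. K. R. T. Jones, Geometric singular perturbation theory, in *Lecture Notes in Math.* 1609, Springer, 1995.
17. E. F. Mishchenko, N. Kh. Rozov, *Differential Equations with Small Parameters and Relaxation Oscillations*, Plenum, 1980.
18. M. Krupa, P. Szmolyan, Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions, *SIAM J. Math. Anal.* 33 (2001).
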